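# A Short Proof of Saigal's Theorem on the Primal-Dual Affine Scaling Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the primal-dual affine scaling method for linear programming, started at an interior feasible point and moving a fixed fraction $\alpha$ of the way to the boundary. The constraint matrix has full row rank, and neither objective is constant on its feasible region. Saigal's theorem states that, for $0<\alpha<\frac{\sqrt5-1}{2}$, the iterates converge, and that the limit is either an optimal pair or a non-optimal pair in which no two corresponding variables are strictly complementary. We give a short, self-contained proof, valid for every $0<\alpha<1$. A sign argument bounds the Newton direction by a multiple of the duality gap. Convergence then follows from a telescoping sum, and the alternative from one infinite product.

**Key words:** Linear programming, primal-dual affine scaling, interior point methods, strict complementarity.

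**Abbreviated title:** A short proof of Saigal's theorem

## 1 Introduction

Let $A$ be an $m\times n$ matrix, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. Our subject is the linear program

$$
\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{1}
$$

together with its dual

$$
\text{maximize } b^Ty \quad\text{subject to}\quad A^Ty+s=c,\quad s\ge 0. \tag{2}
$$

We work under the same hypotheses as Saigal [4].

**Assumption 1** *Problem (1) has a feasible point with $x>0$, and problem (2) has one with $s>0$.*

**Assumption 2** *Neither objective function is constant on its feasible region.*

**Assumption 3** *The rows of $A$ are linearly independent.*

The primal-dual affine scaling method is due to Monteiro, Adler and Resende [3], who analyzed it with short steps. Mizuno and Nagasawa [2] allowed longer steps, controlled by a potential function. Saigal [4] considered steps that cover a fixed fraction $\alpha$ of the distance to the boundary. His main result, Theorem 18 of [4], says that for $\alpha<\frac{\sqrt5-1}{2}$ the iterates converge either to an optimal pair or to a non-optimal pair whose primal and dual vectors $x^*$ and $s^*$ have the same support.

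Saigal treats the primal and dual sequences separately, through two ellipsoidal subproblems and two estimates quoted from his earlier work. From these he derives a bound on the Newton direction. He then finishes in two ways: with a potential function, and, in an appendix, by estimating the products $x_j^ks_j^k$. Both endings use a second-order inequality for the logarithm.

We reverse the order of the argument. The bound on the direction is proved first, directly from the Newton equations and for the primal and dual parts at once. Both assertions of the theorem then follow in a few lines. No subproblem, projection estimate, potential function or second-order estimate is needed. Apart from linear programming duality, we use only elementary linear algebra and calculus.

The ingredients have the following sources.

- The inequality of Lemma 1 is Theorem 13 of [4], where it is also credited to Ye, Güler, Tapia and Zhang [8]. Our proof of it adapts the sign argument with which Stewart [5] bounded scaled projections.
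- Summing step lengths against a monotone quantity is a familiar device. See Tseng and Luo [7] for the primal method, [4] for the present one, and Tapia, Zhang and Ye [6] for convergence of primal-dual iterates with centering.
- The closest precedent for our last step is the appendix of [4]. It already uses identity (4) below and the summability of the steps when the gap stays positive. We follow a single variable instead of the product $x_j^ks_j^k$, which removes the quadratic terms. That appendix does not use the bound $\frac{\sqrt5-1}{2}$ either, so the range $0<\alpha<1$ is implicit there.

What we contribute is thus the shorter proof.

Section 2 describes the method. Section 3 bounds the direction and proves convergence, and Section 4 proves the main theorem. Section 5 contains some remarks.

## 2 The Method

Write $X$ and $S$ for the diagonal matrices formed from $x$ and $s$. At a feasible point with $x>0$ and $s>0$, the Newton equations for the optimality conditions of (1) and (2) are

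$$
A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad S\Delta x+X\Delta s=-Xs. \tag{3}
$$

By Assumption 3 they have a unique solution, determined by $\Delta y=(AS^{-1}XA^T)^{-1}b$. The method is as follows.

**Step 0** Choose $0<\alpha<1$ and a feasible $(x^0,y^0,s^0)$ with $x^0>0$ and $s^0>0$. Put $k=0$.

**Step 1** Solve (3) at $(x^k,y^k,s^k)$ for $(\Delta x^k,\Delta y^k,\Delta s^k)$.

**Step 2** Put $t_k=\alpha/\phi_k$, where $\phi_k=\max_j\max\{-\Delta x_j^k/x_j^k,\ -\Delta s_j^k/s_j^k\}$.

**Step 3** Put $(x^{k+1},y^{k+1},s^{k+1})=(x^k,y^k,s^k)+t_k(\Delta x^k,\Delta y^k,\Delta s^k)$, increase $k$ by one, and return to Step 1.

Componentwise, the last equation of (3) reads

$$
\frac{\Delta x_j^k}{x_j^k}+\frac{\Delta s_j^k}{s_j^k}=-1. \tag{4}
$$

Hence the direction is never zero, $\phi_k\ge\frac12$, and $t_k>0$. A step multiplies each component of $x^k$ and $s^k$ by at least $1-\alpha$. The method therefore generates an infinite sequence of interior feasible points.

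Let $g_k=(x^k)^Ts^k=c^Tx^k-b^Ty^k>0$ be the duality gap. By (3),

$$
(\Delta x^k)^T\Delta s^k=0,\qquad (\Delta x^k)^Ts^k+(\Delta s^k)^Tx^k=-g_k, \tag{5}
$$

so $g_{k+1}=g_k-t_kg_k$. Thus $g_k$ decreases, and telescoping gives

$$
\sum_{k=0}^{\infty}t_kg_k\le g_0. \tag{6}
$$

## 3 The Primal-Dual Sequence

Write $d^k=(\Delta x^k,\Delta s^k)$. The whole proof rests on one estimate.

**Lemma 1** *There is a constant $C$ such that $\|d^k\|\le Cg_k$ for all $k$.*

**Proof:** Every $d^k$ lies in the subspace

$$
L=\{(p,q):\ Ap=0,\ q\in\operatorname{range}(A^T)\}.
$$

The null space of $A$ is orthogonal to the range of $A^T$. So, for $(p,q)\in L$, the number

$$
\ell(p,q)=p^Ts+q^Tx
$$

is the same for all $(x,s)\in(x^0,s^0)+L$, nonnegative or not. This defines a linear function $\ell$ on $L$, independent of $k$.

We evaluate $\ell$ using two choices of $(x,s)$. The iterate $(x^k,s^k)$ gives $\ell(d^k)=-g_k$, by (5). The full Newton point $(x^k,s^k)+d^k$ has, by (4), the components

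$$
x_j^k+\Delta x_j^k=-\frac{x_j^k}{s_j^k}\,\Delta s_j^k,\qquad s_j^k+\Delta s_j^k=-\frac{s_j^k}{x_j^k}\,\Delta x_j^k .
$$

It therefore gives, for every $k$ and every $(p,q)\in L$,

$$
\ell(p,q)=-\sum_{j=1}^n\left(\frac{s_j^k}{x_j^k}\,p_j\,\Delta x_j^k+\frac{x_j^k}{s_j^k}\,q_j\,\Delta s_j^k\right). \tag{7}
$$

Suppose the lemma is false. Then, along a subsequence, $g_k/\|d^k\|\to0$ and $d^k/\|d^k\|$ converges to a unit vector $(p,q)\in L$. Since $\ell(d^k)=-g_k$, we have $\ell(p,q)=0$. Fix one $k$ in this subsequence, so large that every nonzero component of $(p,q)$ has the same sign as the corresponding component of $d^k$. All the products $p_j\Delta x_j^k$ and $q_j\Delta s_j^k$ are then nonnegative, and at least one is positive. So (7) gives $\ell(p,q)<0$, a contradiction. ■

**Theorem 2** *The sequence $(x^k,y^k,s^k)$ converges to a feasible point $(x^*,y^*,s^*)$.*

**Proof:** By Lemma 1 and (6), the total length of the steps in $(x,s)$ is

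$$
\sum_{k=0}^\infty t_k\|d^k\|\le C\sum_{k=0}^\infty t_kg_k\le Cg_0 .
$$

Hence $(x^k,s^k)$ converges, and so does $y^k=(AA^T)^{-1}A(c-s^k)$. The limit is feasible because the feasible regions are closed. ■

## 4 On Optimality of the Limit

Let $B=\{j:x_j^*>0\}$ and $N=\{j:s_j^*>0\}$. The variables $x_j^*$ and $s_j^*$ are *strictly complementary* if exactly one of them is positive. Thus $B=N$ says that this happens for no $j$. We call a feasible primal-dual pair *optimal* if both of its members are optimal. By linear programming duality, this holds exactly when its gap is zero.

We can now prove Theorem 18 of [4], for the full range of $\alpha$.

**Theorem 3** *Let Assumptions 1–3 hold and let $0<\alpha<1$. Then $x^k\to x^*$, $y^k\to y^*$ and $s^k\to s^*$, and exactly one of the following holds:*

1. *$x^*$ is optimal for (1), and $(y^*,s^*)$ is optimal for (2).*
2. *$B=N$. In this case the limiting pair is not optimal, and no $x_j^*$, $s_j^*$ are strictly complementary.*

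**Proof:** The limits exist by Theorem 2. Put $g^*=(x^*)^Ts^*=\lim g_k$. If $g^*=0$, case 1 holds.

Suppose that $g^*>0$. Since $g_k\ge g^*$, inequality (6) gives $\sum_k t_k<\infty$. Let $j\in B$. The sequence $x_j^k$ is bounded away from zero, and $|\Delta x_j^k|\le Cg_0$ by Lemma 1. So $\Delta x_j^k/x_j^k$ is bounded, and by (4) so is $\Delta s_j^k/s_j^k$. The numbers $\varepsilon_k=t_k\Delta s_j^k/s_j^k$ therefore satisfy $\sum_k|\varepsilon_k|<\infty$. Also $1+\varepsilon_k=s_j^{k+1}/s_j^k>0$. An absolutely convergent product of positive factors is positive, so

$$
s_j^*=s_j^0\prod_{k=0}^\infty(1+\varepsilon_k)>0 .
$$

Thus $B\subseteq N$. The same argument with $x$ and $s$ exchanged gives $N\subseteq B$, so $B=N$.

Finally, Assumption 2 implies $b\ne0$, so $x^*\neq0$ and $B$ is nonempty. Whenever $B=N$ we therefore have $g^*>0$, and the limiting pair is not optimal. In particular, the two cases exclude each other. ■

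## 5 Concluding Remarks

The rule in Step 2 was used only to ensure that $t_k>0$ and that the iterates stay interior. Theorems 2 and 3 therefore hold, with the same proofs, for any common primal and dual step lengths with these two properties. Assumption 2 was used only in the last paragraph of the proof of Theorem 3.

The monotonicity of the two objectives, shown in [1] and [4], was not needed, but it can be read off from (7):

$$
c^T\Delta x^k=\ell(\Delta x^k,0)\le0,\qquad b^T\Delta y^k=-\ell(0,\Delta s^k)\ge0 .
$$

Like the proofs in [4], ours does not decide whether case 2 can actually occur when $\alpha$ is fixed.
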